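\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[algo2e,vlined,linesnumbered,ruled]{algorithm2e}

\newcommand{\IMD}{\textsc{IMD}\xspace}
\newcommand{\CIMD}{\textsc{CostIMD}\xspace}
\newcommand{\MU}{\textsc{MinUnion}\xspace}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\title{Lower bounds for minimizing influence by deleting links incident to the seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Angelo, Severini and Velaj showed that, in the Independent Cascade model, the links to add to a given set of seeds in order to maximize their influence can be chosen within a factor $1-1/e-\epsilon$ of the optimum. They proposed to study the minimization version, in which links of the seeds are deleted, and the extension to the Decreasing Cascade and Triggering models.

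We prove that their constant guarantee does not extend that far. In the Decreasing Cascade model on $n$ nodes, with probabilities given by circuits, the deletion problem cannot be approximated within $n^{1/3-\epsilon}$ unless $NP=RP$, even with one seed and unit costs. In the Independent Cascade model and in efficiently samplable Triggering models, it has a randomized $O(m^{1/4+\epsilon})$-approximation, where $m$ is the number of deletable links. Under the hypergraph Dense versus Random conjecture, the exponent $1/4$ is optimal, and undirected networks admit no $m^{1/6-\epsilon}$-approximation. If the budget may be exceeded by a constant factor $1+\delta$, the approximation threshold is exactly $1+1/\delta$. This holds in the Decreasing Cascade model unless $NP=RP$, and in the undirected Independent Cascade model if the Small Set Expansion Hypothesis is also assumed.
\end{abstract}

\section{Introduction}

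A social network can change the reach of a group of users by acting on their links. Recommending new links helps their contents to spread. When the contents are harmful, the network can instead suspend some of the links through which they leave the group. In both cases the users who start the diffusion, called \emph{seeds}, are known, and only a limited number of links can be changed.

D'Angelo, Severini and Velaj~\cite{DSV17} studied the first task in the \emph{Independent Cascade Model} (ICM). They proved that the expected number of active nodes is a monotone submodular function of the links added to the seeds, and they obtained a $(1-1/e-\epsilon)$-approximation, with or without link costs. This factor is optimal~\cite{CST24}, so what remains to be understood is the range of problems to which such a guarantee applies. The first direction proposed in~\cite{DSV17} is the minimization version, in which edges incident to the seeds are deleted. The next ones concern other diffusion models, among them the \emph{Decreasing Cascade Model} (DCM) and the \emph{Triggering Model}.

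In this paper we study the deletion problem in these three models. The influence is monotone and submodular in all of them, and for adding links this is all that the greedy algorithm needs. For deleting links, we show that the best approximation factor is polynomial and that its exponent depends on the model, under the complexity assumptions stated below.

\subsection{Related works}

Most work on limiting diffusion allows any edge or node to be removed. Kimura et al.~\cite{KSM09} give heuristics for ICM, and Khalil et al.~\cite{KDS14} exploit supermodularity in the Linear Threshold Model. Lee et al.~\cite{LKBKS25} prove that edge removal is $NP$-hard under ICM. Xie et al.~\cite{XZWLZ23} and Zehmakan and Maurya~\cite{ZM23} derive hardness results for node and edge blocking from the densest subgraph problem. Hayrapetyan et al.~\cite{HKPS05} show that, for deterministic diffusion, a budget larger by a factor $1+\delta$ allows a $(1+1/\delta)$-approximation. Babay et al.~\cite{BDSTV22} study bicriteria algorithms for random diffusion.

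Our problem is close to that of choosing a given number of sets, out of $m$, with the smallest union. Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{CDM17} approximate the latter within $O(m^{1/4+\epsilon})$ and show that the exponent is optimal under their Dense versus Random conjecture. For a general monotone submodular function and a lower bound on the cardinality, Svitkina and Fleischer~\cite{SF11} prove that polynomially many value queries cannot give an $o(\sqrt{m/\log m})$-approximation; see also Goemans et al.~\cite{GHIM09}. Their function hides a set from the algorithm. The bound does not cover algorithms that can read a description of the function, and the obvious description reveals the hidden set.

Dobzinski and Vondr\'ak~\cite{DV12} turn constant-factor query lower bounds for submodular \emph{maximization} into computational ones, by letting the hidden set be a list-decodable encoding of the unique solution of a formula. We apply their idea to the functions of~\cite{SF11}. Our encoding uses the codes of Parvaresh and Vardy~\cite{PV05}, in the form of Guruswami, Umans and Vadhan~\cite{GUV09}, concatenated with a random inner code, as is common in list decoding~\cite{GR08}. We are not aware of an earlier polynomial-factor hardness result for monotone submodular minimization under a cardinality constraint that assumes only $NP\neq RP$.

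\subsection{Our results}

We call the problem \emph{Influence Minimization with Deletion} (\IMD) when all costs are $1$, and \CIMD in general. There are $n$ nodes and $m$ deletable edges. Our lower bounds hold for \IMD with a single seed, and our algorithms, which are randomized, work for \CIMD.

Our main result is that under DCM, with probabilities given by circuits, \IMD cannot be approximated within $n^{1/3-\epsilon}$ unless $NP=RP$ (Section~\ref{sec:dcm}). The hard instances have $n=2m+1$. The main step is to build sets of about $m^{2/3}$ edges such that each can be identified efficiently from about $m^{1/3}$ of its edges, mixed with about $m^{2/3}$ arbitrary others.

Under ICM and efficiently samplable Triggering models, a reduction to the algorithm of~\cite{CDM17} gives a factor $O(m^{1/4+\epsilon})$ (Section~\ref{sec:alg}). Hence deleting links is strictly harder under DCM, unless $NP=RP$. Under the Dense versus Random conjecture, the exponent $1/4$ is optimal for ICM. For directed networks this is a simple consequence of~\cite{CDM17}. In an undirected network the direct reduction fails, because the diffusion also runs backwards. We overcome this and obtain, under the same conjecture, a lower bound of $m^{1/6-\epsilon}$ when all probabilities are $1/2$ (Section~\ref{sec:icm}).

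Finally, we determine what can be achieved by exceeding the budget by a constant factor $1+\delta$. The threshold rounding of~\cite{HKPS05} gives a factor $1+1/\delta+\epsilon$ in all three models. We prove that, unless $NP=RP$, the factor $1+1/\delta-\epsilon$ is impossible under DCM. If the Small Set Expansion Hypothesis (SSEH)~\cite{RS10} also holds, it is impossible even under undirected ICM.

\section{Preliminaries}\label{sec:prelim}

A network is a directed graph $G=(V,E)$ with $n$ nodes, and $A\subseteq V$ is a nonempty set of seeds, active from the start. A node that becomes active makes one attempt to activate each inactive out-neighbour. In ICM the attempt along an edge $e$ succeeds independently with probability $p_e$. The network is \emph{undirected} if every edge has a reverse edge with the same probability.

In DCM~\cite{KKT05}, the attempt of $u$ on $v$ succeeds with probability $p_v(u,T)$, where $T$ is the set of nodes that have already tried and failed. This probability must be non-increasing in $T$, and the probability that a given set of attempts all fail must not depend on their order. Each $p_v$ is given in the input as a Boolean circuit, with the promise that these two conditions hold.

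In the Triggering Model~\cite{KKT15}, each node independently declares a random subset of its incoming edges \emph{live}, and the active nodes are those reachable from $A$ along live edges. We assume that these subsets can be sampled in polynomial time, and that a deleted edge is simply dropped from them. ICM is a special case of both models.

Let $D=E\cap(A\times(V\setminus A))$ be the set of \emph{seed edges}, let $m=|D|$, and let $c_e\in[0,1]$ be the cost of deleting $e\in D$. We describe a solution by the set $S\subseteq D$ of edges that \emph{survive}, and we write $\sigma(S)$ for the expected final number of active nodes when $D\setminus S$ is deleted. Given a budget $k$, \CIMD asks to minimize $\sigma(S)$ subject to $c(D\setminus S)\le k$. The minimum is denoted by $OPT$.

A \emph{$\Lambda$-approximation algorithm} is a randomized polynomial-time algorithm that returns, with probability at least $2/3$, a feasible $S$ with $\sigma(S)\le\Lambda\cdot OPT$. An algorithm \emph{with extra budget $\delta$} needs only satisfy $c(D\setminus S)\le(1+\delta)k$, and is still compared with the optimum for budget $k$. Throughout, $\delta>0$ is a fixed rational and
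\[
\tau=\frac{\delta}{1+\delta},\qquad\text{so that}\qquad \frac1\tau=1+\frac1\delta .
\]
Since $1\le\sigma(S)\le n$, polynomially many simulations estimate $\sigma(S)$ within any inverse-polynomial error, with high probability.

\begin{lemma}\label{lem:sub}
In all three models, $\sigma$ is monotone and submodular on the subsets of $D$.
\end{lemma}
\begin{proof}
Remove $A$ and give each seed edge a new tail of its own. Then $\sigma(S)=|A|-|S|+\sigma'(S)$, where $\sigma'(S)$ is the influence of the tails of $S$ used as seeds. The function $\sigma'$ is submodular in each model~\cite{KKT05,KKT15}, hence so is $\sigma$. For monotonicity, fix the live edges or, in DCM, the thresholds of the equivalent threshold process~\cite{KKT05}. The final active set then grows with $S$.
\end{proof}

We will use the following known results.

\begin{theorem}[\cite{VV86}]\label{th:vv}
If a randomized polynomial-time algorithm always rejects unsatisfiable formulas, and accepts with probability at least $1/2$ those with exactly one satisfying assignment, then $NP=RP$.
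\end{theorem}

For an indexed family $\cF$ of sets, let $\mu(t)$ be the smallest size of a union of $t$ of its members. The \MU problem asks, given $\cF$ and $t$, for $t$ members that attain it.

\begin{theorem}[\cite{CDM17}]\label{th:cdm}
For every $\epsilon>0$, \MU can be approximated in polynomial time within $O(|\cF|^{1/4+\epsilon})$.
\end{theorem}

We need only the following case of the hypergraph Dense versus Random conjecture.

\begin{conjecture}[\cite{CDM17}]\label{conj}
Fix an integer $b\ge3$ and $\gamma\in(0,1/2)$. No randomized polynomial-time algorithm distinguishes, with high probability, between the following $b$-uniform hypergraphs on $N$ vertices:
(random) each hyperedge is present independently with probability $N^{2-b}$;
(dense) the hypergraph is arbitrary, but some set of at most $\sqrt N$ vertices contains at least $N^{1-\gamma}$ hyperedges.
\end{conjecture}

\begin{theorem}[\cite{M18}]\label{th:biclique}
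Assume SSEH. For every $\xi>0$, given a bipartite graph with $h$ vertices on each side, it is $NP$-hard to distinguish the case in which it has a biclique with at least $(1/2-\xi)h$ vertices on each side from the case in which it has no biclique with at least $\xi h$ vertices on each side.
\end{theorem}

\section{The \IMD problem}

This section contains our lower bounds. They use unit costs, so they also apply to \CIMD.

\subsection{Hardness of approximation under DCM}\label{sec:dcm}

\begin{theorem}\label{th:main}
For every $\epsilon>0$, \IMD under DCM has no $n^{1/3-\epsilon}$-approximation algorithm, unless $NP=RP$. This holds for acyclic networks with one seed and $n=2m+1$, whose circuits have size polynomial in $n$ for fixed $\epsilon$.
\end{theorem}

\begin{theorem}\label{th:dcmextra}
For all $\delta,\epsilon>0$, \IMD under DCM has no $(1+1/\delta-\epsilon)$-approximation algorithm with extra budget $\delta$, unless $NP=RP$. This holds with one seed.
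\end{theorem}

The two proofs share one construction. Let $U$ be a set of size $m$, let $\beta\le\alpha$ be positive integers, and let $H\subseteq U$. Following~\cite{SF11}, define
\[
f_0(S)=\min\{\alpha,|S|\},\qquad
f_H(S)=\min\bigl\{\alpha,\ |S\setminus H|+\min\{\beta,|S\cap H|\}\bigr\}.
\]
For both functions, the increment caused by adding an element to $S$ is $0$ or $1$ and is non-increasing in $S$. Moreover,
\begin{equation}\label{eq:differ}
f_H(S)\ne f_0(S)\quad\Longleftrightarrow\quad |S\cap H|>\beta\ \text{ and }\ |S\setminus H|<\alpha-\beta .
\end{equation}

Given such a function $f$, a number $\pi\in(0,1]$ and a positive integer $W$, we build a network $G(f,\pi,W)$. The seed $a$ has an edge to each node of $U$, each node of $U$ has an edge to a node $v$, and $v$ has edges to $W-1$ further nodes. All attempts succeed with probability $1$, except those on $v$, for which
\[
p_v(u,T)=\pi\cdot\bigl(f(T\cup\{u\})-f(T)\bigr).
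\]
This is non-increasing in $T$. The attempts of a set $S$ all fail with probability $(1-\pi)^{f(S)}$, in any order. So this is a valid DCM network and, identifying $D$ with $U$,
\begin{equation}\label{eq:spread}
\sigma(S)=1+|S|+W\bigl(1-(1-\pi)^{f(S)}\bigr).
\end{equation}

We now associate a set $H_x$ with each assignment $x\in\{0,1\}^\nu$ of a formula, in such a way that $x$ can be recovered from any $S$ on which $f_{H_x}$ and $f_0$ differ. This will let us write a circuit for $f_{H_x}$, where $x$ is the satisfying assignment, without knowing $x$.

Fix an integer $r\ge1$ and a rational $\eta\in(0,1/3]$. We assume that $\nu$ is large in terms of $r$ and $\eta$, which can be ensured by adding variables forced to be false. Let $\rho,\gamma\in[\nu^{-r},1]$ be rationals with $(1+3\eta)\rho\le1$. Let $q$ be the power of two with $\nu^{r+3}\le q<2\nu^{r+3}$, and set
\[
M=\nu^{2r+2},\qquad L=\nu^{r+1},\qquad s=2r+5,\qquad U=\F_q\times[M],
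\]
\[
m=qM<2\nu^{3r+5},\qquad \alpha=\lceil\gamma m\rceil,\qquad \beta=\lceil(1+3\eta)\rho\alpha\rceil .
\]
For $i\in\F_q$ we call $\{i\}\times[M]$ a \emph{block}, and for $S\subseteq U$ we write $S_i=\{j:(i,j)\in S\}$.

Compute an irreducible polynomial $\Psi\in\F_q[X]$ of degree $\nu$, which takes polynomial time~\cite{S90}. View an assignment $x$ as the polynomial $\sum_{j=1}^{\nu}x_jX^{j-1}$. Its Parvaresh--Vardy encoding consists of the \emph{symbols}
\[
y_i(x)=\bigl(P_{x,0}(i),\dots,P_{x,s-1}(i)\bigr)\in\F_q^s\quad(i\in\F_q),
\qquad\text{where } P_{x,j}=x^{\nu^j}\bmod\Psi .
\]
For each symbol $y\in\F_q^s$, draw a set $B_y\subseteq[M]$ that contains each element with probability $\rho$, all choices being independent. There are $q^s=\nu^{O(1)}$ such sets, so they can be stored in a table. Finally, let
\[
H_x=\bigcup_{i\in\F_q}\{i\}\times B_{y_i(x)} .
\]
We say that a symbol $y$ is \emph{heavy} for $T\subseteq[M]$ if $|T\cap B_y|\ge\max\{\nu,(1+\eta)\rho|T|\}$.

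\begin{lemma}\label{lem:blocks}
With probability $1-o(1)$, both of the following hold:
\begin{enumerate}
\item[(i)] $(1-\eta)\rho M\le|B_y|\le2\rho M$ for every symbol $y$;
\item[(ii)] for every $T\subseteq[M]$, fewer than $L$ symbols are heavy for $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\rho M\ge\nu^{r+2}$ and there are $\nu^{O(1)}$ symbols, (i) follows from the Chernoff bound.

For (ii), fix a size $z\in[M]$ and let $t=\max\{\nu,(1+\eta)\rho z\}$. If $|T|=z$, the mean of $|T\cap B_y|$ is at most $t/(1+\eta)$. By the Chernoff bound, $y$ is heavy for $T$ with probability at most $\exp(-\eta^2t/(3+3\eta))\le\exp(-\eta^2t/4)$. These events are independent for distinct symbols. We have $z\le t/\rho\le tL/\nu$ and $L\le tL/\nu$. Hence the probability that some $T$ of size $z$ has $L$ heavy symbols is at most
\[
M^z\,q^{sL}\,e^{-\eta^2tL/4}
\le\exp\left(tL\left(\frac{\ln M+s\ln q}{\nu}-\frac{\eta^2}{4}\right)\right)
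\le e^{-\eta^2\nu L/8},
\]
because $\ln M+s\ln q=O(\log\nu)$. The sum over the $M$ values of $z$ is $o(1)$, and no symbol is heavy for the empty set.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:decode}
There is a deterministic polynomial-time algorithm that, given the sets $B_y$ and any $S\subseteq U$, outputs a list of assignments. If (i) and (ii) hold, the list contains every $x$ such that $f_{H_x}(S)\neq f_0(S)$.
\end{lemma}
\begin{proof}
By scanning the table, compute the set $Y$ of symbols that are heavy for at least one $S_i$. If $|Y|\ge\nu^s$, output the empty list. This does not happen under (ii), which gives $|Y|<qL<2\nu^{2r+4}\le\nu^s$.

Otherwise, find a nonzero polynomial $Q\in\F_q[Y_0,\dots,Y_{s-1}]$, of degree less than $\nu$ in each variable, that vanishes on $Y$. This amounts to solving a homogeneous linear system with $\nu^s$ unknowns and fewer equations. Let
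\[
Q^*(Z)=Q\bigl(Z,Z^\nu,\dots,Z^{\nu^{s-1}}\bigr).
\]
Distinct monomials of $Q$ give distinct powers of $Z$, so $Q^*$ is nonzero, and its degree is less than $\nu^s$. Compute the roots of $Q^*$ in the field $\F_q[X]/(\Psi)$ and output those that are assignments. As the characteristic is $2$, this takes deterministic polynomial time~\cite{B70}.

Now assume (i) and (ii), let $f_{H_x}(S)\ne f_0(S)$, and put $w=|S\cap H_x|$. By~\eqref{eq:differ}, $w>\beta$ and $|S|<w+\alpha-\beta\le w\alpha/\beta$. Since $\beta\ge(1+3\eta)\rho\alpha$ and $\eta\le1/3$,
\[
(1+\eta)\rho|S|\le\frac{1+\eta}{1+3\eta}\,w\le(1-\eta)w .
\]
Call block $i$ \emph{good} if $y_i(x)$ is heavy for $S_i$. Any other block contains at most $\nu+(1+\eta)\rho|S_i|$ elements of $S\cap H_x$. Summing over these blocks, the number of elements of $S\cap H_x$ in good blocks is at least
\[
w-q\nu-(1-\eta)w\ \ge\ \eta\beta-q\nu\ \ge\ \eta\beta/2,
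\]
where we used $\beta\ge\rho\gamma qM\ge q\nu^2$. By (i), a block contains at most $2\rho M$ elements of $H_x$. So the number of good blocks is at least
\[
\frac{\eta\beta}{4\rho M}\ \ge\ \frac{\eta\gamma q}{4}\ \ge\ \frac{\eta\nu^3}{4}\ >\ s\nu^2 .
\]
For every good block $i$ we have $y_i(x)\in Y$, and therefore $i$ is a root of the univariate polynomial $Q(P_{x,0},\dots,P_{x,s-1})$. This polynomial has degree less than $s\nu^2$, so it is identically zero. Reducing it modulo $\Psi$ gives $Q^*(x)=0$, and $x$ is in the list.
\end{proof}

\begin{lemma}\label{lem:circuit}
Given a formula $\varphi$ with $\nu$ variables, one can construct in randomized polynomial time a circuit computing a function $f$ on the subsets of $U$, with the following properties. If $\varphi$ is unsatisfiable, then $f=f_0$. If $\varphi$ has exactly one satisfying assignment, then with probability $1-o(1)$ we have $f=f_H$ for a set $H$ with $|H|\ge(1-\eta)\rho m$.
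\end{lemma}
\begin{proof}
Draw the sets $B_y$ and wire them into the circuit, together with $\varphi$ and $\Psi$. On input $S$, the circuit computes the list of Lemma~\ref{lem:decode}. If the list contains a satisfying assignment, it outputs $f_{H_x}(S)$ for the first such $x$. Otherwise it outputs $f_0(S)$.

The unsatisfiable case is immediate. Suppose that $x$ is the only satisfying assignment and that (i) and (ii) hold. If $x$ is in the list, the output is $f_{H_x}(S)$. If it is not, the output is $f_0(S)$, which equals $f_{H_x}(S)$ by Lemma~\ref{lem:decode}. Thus $f=f_{H_x}$ on every input, and (i) gives the bound on $|H_x|$.
\end{proof}

Both theorems now follow from the same test for $\varphi$. We construct $f$, run the supposed approximation algorithm on $G(f,\pi,W)$, and stop it if it exceeds its polynomial time bound. We accept if it returns a set $S$ with $f(S)\neq f_0(S)$. An unsatisfiable formula is never accepted. By Theorem~\ref{th:vv}, it remains to choose the parameters so that, whenever $f=f_H$ with $|H|\ge(1-\eta)\rho m$, every solution that meets the approximation guarantee satisfies $|S|\ge\alpha$ and $f(S)<\alpha$.

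\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume $\epsilon<1/3$. Choose $r$ with $r>(3r+5)(1/3-\epsilon)$, and let $\eta=1/3$, $\gamma=\nu^{-r}$ and $\rho=2\gamma$. Since $\nu^{2r}$ divides $m$, we have $\alpha=\gamma m$ and $\beta=4\gamma\alpha$. Take $\pi=1/\alpha$, $W=m$ and $k=m-\alpha$. Then $n=2m+1\le4\nu^{3r+5}$, and $S$ is feasible exactly when $|S|\ge\alpha$.

As $|H|\ge\frac43\gamma m\ge\alpha$, we can keep $\alpha$ edges of $H$. By~\eqref{eq:spread},
\[
OPT\le1+\alpha+m\beta/\alpha=1+5\gamma m\le6\gamma m .
\]
Any $S$ with $f(S)=\alpha$ has $\sigma(S)\ge(1-1/e)m>(\nu^r/10)\,OPT$. By the choice of $r$, we have $\nu^r/10\ge n^{1/3-\epsilon}$ for large $\nu$. So an $n^{1/3-\epsilon}$-approximate solution has $f(S)<\alpha$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dcmextra}]
Let $r=1$, $\gamma=\eta$ and $\rho=(\tau+\eta)/(1-\eta)$, where $\eta$ is small enough that $(1+3\eta)\rho\le1$. Take $\pi=\eta/\alpha$, $W=m^2$ and $k=m-\lceil(\tau+\eta)m\rceil$. After at most $(1+\delta)k$ deletions, the number of surviving edges is at least
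\begin{equation}\label{eq:survive}
m-(1+\delta)(1-\tau-\eta)m=(1+\delta)\eta m,
\end{equation}
and hence at least $\lceil\eta m\rceil=\alpha$.

The set $H$ is feasible for budget $k$, because $|H|\ge(\tau+\eta)m$. By~\eqref{eq:spread},
\[
OPT\le1+m+\eta m^2\beta/\alpha=\eta m^2\bigl((1+3\eta)\rho+o(1)\bigr).
\]
Any $S$ with $f(S)=\alpha$ has $\sigma(S)\ge m^2(1-e^{-\eta})\ge\eta m^2(1-\eta)$. The ratio $(1-\eta)/((1+3\eta)\rho)$ tends to $1/\tau$ as $\eta\to0$. For a small constant $\eta$ and large $\nu$, such an $S$ therefore has $\sigma(S)>(1+1/\delta-\epsilon)OPT$, as required.
\end{proof}

The functions $f_0$ and $f_H$ are matroid rank functions, and $\alpha/\beta=\nu^r/4$ in the proof of Theorem~\ref{th:main}. So the same proof shows that, for a matroid on $m$ elements whose rank function is given by a circuit, the minimum rank of a set of prescribed size cannot be approximated within $m^{1/3-\epsilon}$, unless $NP=RP$.

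\subsection{Hardness of approximation under ICM}\label{sec:icm}

\begin{theorem}\label{th:icm}
Assume Conjecture~\ref{conj}. For every $\epsilon>0$, \IMD under ICM with one seed has no $m^{1/4-\epsilon}$-approximation algorithm. On undirected networks with one seed and all probabilities equal to $1/2$, it has no $m^{1/6-\epsilon}$-approximation algorithm.
\end{theorem}

\begin{theorem}\label{th:icmextra}
Assume SSEH and $NP\ne RP$. For all $\delta,\epsilon>0$, \IMD under ICM has no $(1+1/\delta-\epsilon)$-approximation algorithm with extra budget $\delta$. This holds on undirected networks with one seed and all probabilities equal to $1/2$.
\end{theorem}

We first show how a network can represent a family of sets. In the undirected case we use many copies of each set, weakly joined to its elements. The route from the seed to an element crosses one weak connection, whereas the route between two elements crosses two. So the first can be made likely and the second unlikely.

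\begin{lemma}\label{lem:embed}
Fix $\eta\in(0,1/2]$. Let $\cF$ be a family of sets of size at most $b$, in which each element lies in at most $d$ sets, with $b,d\ge1$. One can construct in polynomial time integers $J,W$ and an ICM network with one seed and $m=J|\cF|$ such that, for every integer $0\le t\le|\cF|$,
\[
(1-\eta)\mu(t)\ \le\ \frac1W\min_{|S|\ge tJ}\sigma(S)\ \le\ (1+\eta)\mu(t)+1 .
\]
The network can be taken directed with $J=1$, or undirected with all probabilities equal to $1/2$ and $J=O(bd)$.
\end{lemma}
\begin{proof}
In the directed case, the seed points to one node per set, and each set points to its elements. Let $W$ be the number of nodes so far, and let each element point to $W$ new leaves. All probabilities are $1$. If the surviving sets cover $z$ elements, the influence lies between $Wz$ and $Wz+W$, which proves the claim.

In the undirected case, let $\lambda=\lceil\ln(1/\eta)\rceil$, let $p=2^{-\ell}$ be the largest power of two not exceeding $\eta/(4\lambda bd)$, and let $J=2\lambda/p=O(bd)$. Create a node for each element and $J$ copies of each set. Join each copy to the seed by an edge, and to each of its elements by a private path of $\ell$ edges. Such a path transmits with probability $p$. Let $W$ be the number of nodes so far, and attach $2W$ leaves to each element. If $z(S)$ is the expected number of active elements, then $Wz(S)\le\sigma(S)\le Wz(S)+W$.

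For the upper bound, keep the seed edges of all copies of $t$ sets whose union has size $\mu(t)$. A live simple path from the seed to an element first reaches an element of this union. It then makes some number $i\ge0$ of hops between elements, each consisting of two private paths that meet at a copy. From a given element there are at most $(dJb)^i$ such continuations, and each is live with probability $p^{2i}$. Since $dJbp^2=2\lambda bdp\le\eta/2$,
\[
z(S)\le\mu(t)\sum_{i\ge0}(\eta/2)^i\le(1+\eta)\mu(t).
\]

For the lower bound, let $|S|\ge tJ$, and let $x_F$ be the fraction of the copies of $F$ whose seed edge survives. An element $w$ is joined to the seed by $J\sum_{F\ni w}x_F$ edge-disjoint routes, each live with probability $p/2$. Hence
\[
z(S)\ge\sum_w\Bigl(1-\exp\Bigl(-\lambda\sum_{F\ni w}x_F\Bigr)\Bigr).
\]
The right-hand side is concave in $x$. Its minimum over the polytope $\{x\in[0,1]^{\cF}:\sum_Fx_F\ge t\}$ is attained at a vertex, and the vertices are integral. At a vertex it is at least $(1-e^{-\lambda})\mu(t)\ge(1-\eta)\mu(t)$.
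\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:icm}]
We may assume $\epsilon<1/6$. Let $\gamma=\epsilon/2$, $b=\lceil1/\gamma\rceil$ and $t=\lceil N^{1-\gamma}\rceil$, and let $\cF$ be the set of hyperedges of an instance of Conjecture~\ref{conj}. In the dense case $\mu(t)\le\sqrt N$.

In the random case the expected degrees are at most $N/2$, so with high probability all degrees are at most $N$, and also $|\cF|\ge t$. Let $z=\lfloor N^{1-2\gamma}\rfloor$. A fixed set of $z$ vertices contains $t$ hyperedges with probability at most $(z^bN^{2-b})^t/t!\le1/t!$. As $N^z/t!=o(1)$, with high probability $\mu(t)\ge N^{1-2\gamma}=N^{1-\epsilon}$.

We can thus answer ``dense'' if a degree exceeds $N$, and ``random'' if $|\cF|<t$. In the remaining case, apply Lemma~\ref{lem:embed} with $\eta=1/2$ and $d=N$, and set $k=m-tJ$. The directed network has $m\le N^2$ and the undirected one has $m=O(N^3)$. Either of the supposed algorithms then has approximation factor $O(N^{1/2-2\epsilon})$. In the dense case it returns a solution of influence $O(WN^{1-2\epsilon})$, while in the random case every feasible solution has influence at least $WN^{1-\epsilon}/2$. Repeating the algorithm and estimating the influence by simulation distinguishes the two cases with high probability.
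\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:icmextra}]
Fix a small $\eta>0$ with $\tau+4\eta<1$, an integer $j$ with $2^{-j}\le\eta$, and $\xi=\eta/j$. Take an instance of Theorem~\ref{th:biclique} with sides $P$ and $P'$ of large size $h$, and let $N=h^j$. The elements are the tuples in $(P')^j$. For each $u\in P^j$, the family $\cF$ contains the set
\[
F_u=\{v\in(P')^j:\ u_i\text{ and }v_i\text{ are non-adjacent for every }i\}.
\]

Suppose that the large biclique exists. By shrinking it, we may assume that it contains a fraction between $1/2-\xi$ and $1/2+\xi$ of each side. Label a vertex of $P$ by $0$ if it is in the biclique and by $1$ otherwise. Label a vertex of $P'$ by $1$ if it is in the biclique and by $0$ otherwise. The \emph{value} of a tuple is the integer whose binary digits are its labels. If $v\in F_u$, each label of $v$ is at most the corresponding label of $u$, so the value of $v$ is at most that of $u$. Let $z=\lceil(\tau+2\eta)2^j\rceil$. On each side, the fraction of tuples of value less than $z$ differs from $z/2^j$ by at most $j\xi=\eta$, so it lies in $[\tau+\eta,\tau+4\eta]$. With $t=\lceil(\tau+\eta)N\rceil$, we obtain
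\[
\mu(t)\le(\tau+4\eta)N .
\]

Suppose instead that no biclique has $\xi h$ vertices on each side. We claim that any $X\subseteq P^i$ and $X'\subseteq(P')^i$ of density at least $i\xi$ contain two tuples that are non-adjacent in every coordinate. For $i=1$ this is the assumption. For $i>1$, in each of $X$ and $X'$, at least a fraction $\xi$ of the first coordinates have a set of completions of density at least $(i-1)\xi$. Choose two such first coordinates that are non-adjacent, and apply induction to their completions. The claim for $i=j$ gives
\[
\mu(\lceil\eta N\rceil)\ge(1-\eta)N .
\]

Apply the undirected case of Lemma~\ref{lem:embed} with $b=d=N$, and set $k=m-tJ$. In the first case, $OPT\le W((1+\eta)(\tau+4\eta)N+1)$. As in~\eqref{eq:survive}, after at most $(1+\delta)k$ deletions at least $(1+\delta)\eta m\ge\lceil\eta N\rceil J$ edges survive. So in the second case every such solution has influence at least $W(1-\eta)^2N$. For small $\eta$ and large $N$, the ratio of the two bounds exceeds $1/\tau-\epsilon/2$. The supposed algorithm, followed by simulation, would distinguish the two cases. This gives $NP\subseteq BPP$, and hence $NP=RP$.
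\end{proof}

\section{Approximation algorithms for the \CIMD problem}\label{sec:alg}

We now give upper bounds, both obtained by adapting known techniques. The first matches the directed case of Theorem~\ref{th:icm}, and shows that Theorem~\ref{th:main} separates DCM from the other two models.

\begin{theorem}\label{th:alg}
For every $\epsilon>0$, \CIMD under ICM and under the Triggering Model has an $O(m^{1/4+\epsilon})$-approximation algorithm.
\end{theorem}

We sample $T=12n(m+3)$ independent live-edge graphs. For $e\in D$, let $F_e$ be the set of pairs $(i,v)$, with $v\notin A$, such that the $i$-th graph has a live path to $v$ that begins with $e$ and does not return to $A$. Let $u(S)=|\bigcup_{e\in S}F_e|$. Then $\tilde\sigma(S)=|A|+u(S)/T$ is the average number of active nodes over the samples. Algorithm~\ref{alg:cost} approximately minimizes $u$. It calls the algorithm of Theorem~\ref{th:cdm}, whose factor on at most $m$ sets we denote by $\Lambda=O(m^{1/4+\epsilon/2})$.

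\begin{algorithm2e}[t]
\caption{\CIMD algorithm.}\label{alg:cost}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{Sets $F_e$ and costs $c_e$ for $e\in D$; a budget $k$}
\Output{A set $S\subseteq D$ with $c(D\setminus S)\le k$}
\For{$z=0,1,\dots,nT$}{
  $D_z:=\{e\in D:|F_e|\le z\}$, and record $D_z$\;
  \ForEach{$\hat e\in D_z$}{
    $S:=\{\hat e\}\cup\{e\in D_z:c_e>c_{\hat e}\}$\;
    \For{$j=0,1,\dots,\lceil\log_2m\rceil$}{
      $C:=\{e\in D_z\setminus\{\hat e\}:2^{-j-1}c_{\hat e}<c_e\le2^{-j}c_{\hat e}\}$\;
      \For{$i=1,2$}{
        Approximate \MU on $(F_e)_{e\in C}$ for each $t=0,\dots,|C|$\;
        Let $X_i$ be a largest returned solution with $u(X_i)\le\Lambda z$\;
        $S:=S\cup X_i$, and $C:=C\setminus X_i$\;
      }
    }
    Record $S$\;
  }
}
\Return a feasible recorded set that minimizes $u$\;
\end{algorithm2e}

\begin{lemma}\label{lem:cost}
For every feasible $S^*$, Algorithm~\ref{alg:cost} records a feasible set $S$ with $u(S)\le(2+2\Lambda(\lceil\log_2m\rceil+1))\,u(S^*)$.
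\end{lemma}
\begin{proof}
Consider $z=u(S^*)$, so that $S^*\subseteq D_z$. If $S^*=D_z$ we are done. Otherwise, consider the iteration in which $\hat e$ is a most expensive edge of $D_z\setminus S^*$. The initial set $S$ is contained in $S^*\cup\{\hat e\}$, so its value is at most $2z$. Each $X_i$ adds at most $\Lambda z$, which gives the bound on $u(S)$.

For feasibility we show that $c(S)\ge c(S^*)$. The edges of $S^*$ that cost more than $\hat e$ are in $S$. Those too cheap to belong to any class $C$ cost at most $c_{\hat e}/m$ each, and are compensated by $\hat e$. Now fix a class $C$, as first defined, and let $O=S^*\cap C$. Every subset of $O$ has value at most $z$, so $|X_1|\ge|O|$ and $|X_2|\ge|O\setminus X_1|$. The disjoint sets $X_1\setminus O$ and $X_2$ therefore contain at least $2|O\setminus X_1|$ edges together. Costs within $C$ differ by a factor of at most $2$, so these edges cost at least $c(O\setminus X_1)$. Adding $X_1\cap O$ gives $c(X_1\cup X_2)\ge c(O)$.
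\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
The number of active nodes in a sample lies in $[1,n]$. By the Chernoff bound, for a fixed $S$ we have $|\tilde\sigma(S)-\sigma(S)|\le\sigma(S)/2$ except with probability $2e^{-T/(12n)}$. So this holds for all $S\subseteq D$ except with probability $2^{m+1}e^{-m-3}<1/10$. In that event, Lemma~\ref{lem:cost} applied to an optimal solution shows that the output has influence $O(\Lambda\log(2m))\cdot OPT=O(m^{1/4+\epsilon})\cdot OPT$.
\end{proof}

The second upper bound matches Theorems~\ref{th:dcmextra} and~\ref{th:icmextra}. It applies the rounding of~\cite{HKPS05} to the Lov\'asz extension of $\sigma$.

\begin{theorem}\label{th:extra}
For all $\delta,\epsilon>0$, \CIMD has a $(1+1/\delta+\epsilon)$-approximation algorithm with extra budget $\delta$ under ICM, DCM and the Triggering Model.
\end{theorem}
\begin{proof}
For $x\in[0,1]^D$, let $S_\theta(x)=\{e:x_e\ge\theta\}$ and $g(x)=\int_0^1\sigma(S_\theta(x))\,d\theta$. By Lemma~\ref{lem:sub}, $g$ is convex, and a subgradient is given by the increments of $\sigma$ when the edges are added in decreasing order of $x_e$~\cite{L83}. The polytope
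\[
K=\Bigl\{x\in[0,1]^D:\sum_{e}c_e(1-x_e)\le k\Bigr\}
\]
contains the indicator vector of an optimal solution, so $\min_Kg\le OPT$.

The diameter of $K$ is at most $\sqrt m$, and the subgradients have norm at most $n\sqrt m$. Run $I$ steps of projected subgradient descent, estimating each coordinate of each subgradient within $\xi$ by simulation. With high probability, the average iterate $x\in K$ satisfies $g(x)\le OPT+O(nm/\sqrt I+m\xi)$. Since $OPT\ge1$, polynomial values of $I$ and $1/\xi$ give $g(x)\le(1+\tau\epsilon)OPT$.

Return $S=S_\tau(x)$. Each deleted edge has $1-x_e>1/(1+\delta)$, so $c(D\setminus S)\le(1+\delta)k$. By monotonicity, $\sigma(S_\theta(x))\ge\sigma(S)$ for $\theta\le\tau$. Hence $\sigma(S)\le g(x)/\tau\le(1+1/\delta+\epsilon)OPT$.
\end{proof}

\section{Conclusion and future research}

Submodularity gives a constant approximation for adding links to the seeds, but not for deleting them. Unless $NP=RP$, the best exponent of $m$ for the deletion problem is at least $1/3$ under DCM with circuit-given probabilities, whereas it is at most $1/4$ under ICM and efficiently samplable Triggering models. Extra budget $\delta$ removes this difference: assuming also SSEH, the threshold is $1+1/\delta$ in all three models.

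Two exponents remain undetermined. For DCM, we do not know whether the computational lower bound can be raised from $1/3$ to the value $1/2$ of the query bound in~\cite{SF11}. For undirected ICM, the exponent lies between $1/6$ and $1/4$ under Conjecture~\ref{conj}. Moreover, Theorem~\ref{th:main} relies on one node with a complicated activation rule. It would be interesting to know whether the separation persists when the probabilities depend only on the number of failed attempts.

\end{document}
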